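\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\prefix}{\sqsubseteq}
\newcommand{\uhr}{{\upharpoonright}}
\newcommand{\Sstr}{S^\infty_{\mathrm{str}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\title{{\bf Constructive Gales Track Supergales at Sharp Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hitchcock (2002) and Fenner (2002) showed that the success of a
constructive supergale can be reproduced by a constructive gale of
larger exponent.  We fix a computable exponent and compare the capital
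itself.  Let $f:\N\to(0,1]$ be computable and nonincreasing.  A
constructive gale can hold, along every sequence, the fraction $f(n)$
of the optimal supergale's capital at all lengths $n$ if and only if
$\sum f(n)<\infty$, at a set of lengths of density one if and only if
$\sum f(n)/(n+1)<\infty$, and at a set of upper density one if and
only if $f\to0$.  At computable exponents strictly between $0$ and
$1$, constructive gales are strictly weaker than constructive
supergales for strong success.  We also extend the theorem of
Hitchcock and Fenner to all computable probability measures.
\end{abstract}

\section{Introduction}
A supermartingale may set money aside, while a martingale must account
for all of it.  Schnorr's work \cite{Schnorr} shows that this
difference has no effect on constructive randomness.  It does affect
the amount of capital that can be won.  There is a constructive
supermartingale that dominates all others up to constant factors
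\cite{ZL}, but there is no such constructive martingale \cite{DGL}.

Lutz \cite{Lutz:DCC,Lutz:DISS} developed effective dimension from
$s$-gales and $s$-supergales, in which an exponent $s$ sets the odds.
Hitchcock \cite{Hitchcock} proved that, for computable $r<t$, the
success set of a constructive $r$-supergale is contained in that of a
constructive $t$-gale.  He asked whether the gale can be made to
dominate the supergale, and whether the increase in the exponent is
needed.  Fenner \cite{Fenner} independently proved the containment for
every well-balanced computable measure on Cantor space, and asked
whether balance is needed.  Athreya, Hitchcock, Lutz, and Mayordomo
\cite{AHLM} noted that gales and supergales also give the same
constructive strong dimension, for which the capital must tend to
infinity.

Raising the exponent from $r$ to $t$ multiplies the capital at length
$n$ by $2^{(t-r)n}$, so these results allow the gale an exponential
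loss.  This paper determines how much loss is really necessary.  Fix a
computable exponent and computable functions $a,f:\N\to(0,1]$.  Charge
a gale the penalty $a(n)$ at each length $n$ where it has less than
$f(n)$ times the capital of the optimal supergale.  We show that if
\[
\sum_n a(n)f(n)<\infty,
\]
then a constructive gale has total penalty below $1$ on every
sequence.  Up to scaling, one gale serves all such $a$ and $f$
(Theorem \ref{th:main}).  If the series diverges, and $f$ is
nonincreasing or $a\equiv1$, then there is a sequence on which every
constructive gale has infinite penalty (Theorem \ref{th:dichotomy}).
For example, the loss can be held to a factor $O(n\log^2n)$ at all
lengths, but not to $O(n\log n)$.  It can be held to $O(\log^2n)$ on a
set of lengths of density one, but not to $O(\log n)$.

Three further results go with this criterion.  First, Hitchcock's
domination question has a positive answer (Corollary
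\ref{co:optimal}).  Second, domination at a larger exponent holds for
every computable probability measure, which answers Fenner's question
(Theorem \ref{th:nu}).  Third, for strong success the increase in the
exponent cannot be avoided.  For each computable $0<s<1$, a
constructive $s$-supergale can grow faster than $n\log n$ along a
sequence on which every constructive $s$-gale has lower limit $0$.
Theorem \ref{th:strong} gives the exact threshold among computable
growth rates $g\ge1$ with $g(n+1)/g(n)\to1$.

The gales in \cite{Hitchcock,Fenner} pay separately for each length.
With weights inserted, that method already handles summable $f$.  To
go further we let one payment serve many lengths, adapting the
primal-dual covering algorithm of Bar-Yehuda and Even \cite{BE}.  Our
lower bound waits for the opponent to commit mass and then moves away
from it.  This general idea is familiar from G\'acs's separation of
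monotone and a priori complexity \cite{Gacs}.  Enumeration games have
also been used against other restricted betting strategies
\cite{Muchnik,BL}.

\section{Preliminaries}
We write $\lambda$ for the empty string, $\prefix$ for the prefix
relation on $\{0,1\}^*$, and $\C$ for the set of infinite binary
sequences.  Positions are numbered from $0$.  The bit of $w$ in
position $p$ is $w[p]$, and $S\uhr n$ consists of the first $n$ bits
of $S$.  In a {\em prefix set}, no member is a proper prefix of
another.  The {\em upper density} of $A\subseteq\N$ is
$\limsup_n|A\cap[0,n)|/n$, and it is called the {\em density} when the
limit exists.  For a nonnegative function $a$ and a subset $A$ of its
domain, $a(A)=\sum_{x\in A}a(x)$.  A {\em weight} is a computable
function from $\N$ to $(0,1]$.

A function $m:\{0,1\}^*\to[0,\infty)$ is {\em constructive} if it is
the pointwise limit of a nondecreasing computable sequence of
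nonnegative rational-valued functions.  It is a {\em semimeasure} if
$m(w)\ge m(w0)+m(w1)$ for all $w$, and a {\em measure} if equality
always holds.  We require $m(\lambda)=1$ only of {\em probability}
measures.  A semimeasure satisfies $m(V)\le m(\lambda)$ for each
prefix set $V$.  A sum of uniformly constructive measures, or
semimeasures, is again one if it is finite at $\lambda$.  The measure
$\delta_S$ has value $1$ on the prefixes of $S$ and $0$ elsewhere.

\section{Gales and Optimality}
We recall the notions we need from \cite{Lutz:DISS,AHLM}.

\begin{definition}
Let $\nu$ be a probability measure and $s\ge0$.  A function
$d:\{0,1\}^*\to[0,\infty)$ is a {\em $\nu$-$s$-supergale} if
$w\mapsto\nu(w)^sd(w)$ is a semimeasure, and a {\em $\nu$-$s$-gale} if
this function is a measure.  We omit $\nu$ when $\nu(w)=2^{-|w|}$.
\end{definition}

For computable $s$, the constructive $s$-gales are thus the functions
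$2^{s|w|}\mu(w)$ with $\mu$ a constructive measure.

\begin{definition}
The {\em success set} and {\em strong success set} of $d$ are
\[
S^\infty[d]=\{S\mid\limsup_n d(S\uhr n)=\infty\},\qquad
\Sstr[d]=\{S\mid\lim_n d(S\uhr n)=\infty\}.
\]
The {\em constructive $\nu$-dimension} of $X\subseteq\C$ is the
infimum of those $s$ for which $X\subseteq S^\infty[d]$ for some
constructive $\nu$-$s$-supergale $d$.  Using $\Sstr[d]$ instead gives
the {\em constructive strong $\nu$-dimension}.
\end{definition}

A function is {\em multiplicatively optimal} for a class if it is
pointwise at least some positive multiple of each member.

\begin{theorem}[Levin \cite{ZL}, Lutz \cite{Lutz:DISS}]
There is a constructive semimeasure $M$ with $M(\lambda)\le1$ that is
multiplicatively optimal for the constructive semimeasures.  For
computable $s\ge0$, the constructive $s$-supergale
$\bd^{(s)}(w)=2^{s|w|}M(w)$ is multiplicatively optimal for the
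constructive $s$-supergales.
\end{theorem}

The theorem we strengthen is the following.  Fenner calls $\nu$
{\em well-balanced} if there are constants $c$ and $\theta<1$ with
$0<\nu(w)\le c\theta^{|w|}$ for all $w$.  Hitchcock's theorem is the
case of the uniform measure.

\begin{theorem}[Hitchcock \cite{Hitchcock}, Fenner \cite{Fenner}]
\label{th:old}
If $\nu$ is a well-balanced computable probability measure and
$0\le r<t$ are computable, then each constructive $\nu$-$r$-supergale
has its success set contained in that of a constructive
$\nu$-$t$-gale.
\end{theorem}

\begin{notation}
For a weight $f$ and $S\in\C$, the lengths at which $d'$ falls behind
$d$ form the set
\[
E_f(d',d,S)=\{n\in\N\mid d'(S\uhr n)<f(n)\,d(S\uhr n)\}.
\]
\end{notation}

\section{The Reach of Gales}

\begin{theorem}\label{th:main}
For each computable $s\ge0$ there is a constructive $s$-gale $d^*$
with the following property.  For every constructive $s$-supergale $d$
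and all weights $a,f$ with $\sum_na(n)f(n)<\infty$, there is a
rational $\alpha>0$ such that
\[
a\bigl(E_f(d^*,\alpha d,S)\bigr)<1\qquad\text{for all }S\in\C.
\]
\end{theorem}

The proof rests on a covering lemma.  A {\em demand} is a pair $(w,q)$
of a string and a positive rational, and a measure $\mu$ {\em meets}
it if $\mu(w)\ge q$.  A {\em request} is a nonempty finite set of
demands whose strings are pairwise comparable under $\prefix$.
Requests are presented as explicit lists.

\begin{lemma}\label{le:cover}
Let $\mathcal R$ be a computably enumerable set of requests.  Let
$\pi$ be any nonnegative function on demands such that $\pi(R)\ge1$
for all $R\in\mathcal R$ and
\[
c=\sum_{(w,q)}\pi(w,q)\,q<\infty.
\]
Then there is a constructive measure $\mu$ with $\mu(\lambda)\le c$
that meets at least one demand in each $R\in\mathcal R$.  It is
obtained uniformly from an enumeration of $\mathcal R$, without access
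to $\pi$.
\end{lemma}

\begin{proof}
Begin with $\mu_0=0$.  At each stage $i$ at most one request $R_i$ is
enumerated.  If there is none, put $R_i=\emptyset$, $y_i=0$, and
$\mu_{i+1}=\mu_i$.  Otherwise let $u_i$ be the longest string in $R_i$
and put
\[
y_i=\max\Bigl\{0,\ \min_{(w,q)\in R_i}\bigl(q-\mu_i(w)\bigr)\Bigr\},
\qquad \mu_{i+1}=\mu_i+y_i\,\delta_{u_i0^\infty}.
\]
Every string in $R_i$ gains $y_i$.  Hence $\mu_{i+1}$ meets a demand
in $R_i$, and if $y_i>0$ then $\mu_{i+1}(w)\le q$ for every
$(w,q)\in R_i$.

Fix a demand $(w,q)$.  For each $j$ with $(w,q)\in R_j$ and $y_j>0$,
\[
\sum_{i\le j:\ (w,q)\in R_i}y_i\le\mu_{j+1}(w)\le q.
\]
So the sum of $y_i$ over all $i$ with $(w,q)\in R_i$ is at most $q$,
and
\[
\sum_iy_i\le\sum_iy_i\,\pi(R_i)
=\sum_{(w,q)}\pi(w,q)\sum_{i:\ (w,q)\in R_i}y_i\le c.
\]
The measures $\mu_i$ are rational-valued, uniformly computable, and
nondecreasing in $i$.  Their limit is the required $\mu$.
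\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $n\mapsto(a_e(n),f_e(n))$ be the $e$th partial computable function
from $\N$ to pairs of positive rationals.  Let $N_e$ be the set of $n$
such that this function is defined on $0,\dots,n$ and
$\sum_{i\le n}a_e(i)f_e(i)\le1$.  Call a demand $(w,q)$
{\em $e$-admissible} if $|w|\in N_e$, $q=2^j$ for some
$j\in\mathbb Z$, and
\[
q<2f_e(|w|)M(w).
\]
Put $\pi_e(w,q)=a_e(|w|)$ for these demands and $\pi_e(w,q)=0$ for all
others.  Let $\mathcal R_e$ consist of the requests $R$ that contain
only $e$-admissible demands and have $\pi_e(R)\ge1$.  This set is
computably enumerable uniformly in $e$.

The powers of $2$ below a number $x\ge0$ sum to at most $2x$, so
\[
\sum_{(w,q)}\pi_e(w,q)\,q
\le4\sum_{n\in N_e}a_e(n)f_e(n)\,M(\{0,1\}^n)\le4.
\]
Lemma \ref{le:cover} gives uniformly constructive measures $\mu^e$,
with $\mu^e(\lambda)\le4$, that meet a demand in each request of
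$\mathcal R_e$.  Define the constructive $s$-gale
\[
d^*(w)=2^{s|w|}\sum_e2^{-e}\mu^e(w).
\]

We claim that if $N_e=\N$, then for every $S$ the set
\[
F=\{n\mid\mu^e(S\uhr n)<f_e(n)M(S\uhr n)\}
\]
has $a_e(F)\le1$.  If not, take a finite $F'\subseteq F$ with
$a_e(F')\ge1$.  For $n\in F'$ let $q_n$ be the power of $2$ with
\[
f_e(n)M(S\uhr n)\le q_n<2f_e(n)M(S\uhr n).
\]
Then $\{(S\uhr n,q_n)\mid n\in F'\}$ belongs to $\mathcal R_e$, and
$\mu^e$ meets none of its demands.  This contradiction proves the
claim.

Now let $d$, $a$, and $f$ be given.  Choose computable rational-valued
$a',f'$ with $2a\le a'\le4a$ and $f\le f'\le2f$.  Choose positive
rationals $\beta,\gamma$ with $\beta\sum_na'(n)f'(n)\le1$ and
$\bd^{(s)}\ge\gamma d$.  Let $e$ be an index of $(a',\beta f')$, so
that $N_e=\N$, and put $\alpha=2^{-e}\beta\gamma$.  For every $S$ we
have $E_f(d^*,\alpha d,S)\subseteq F$, and $a(F)\le a_e(F)/2\le1/2$.
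\end{proof}

Different penalties give different kinds of domination.

\begin{corollary}\label{co:rates}
Let $s$ and $d^*$ be as in Theorem \ref{th:main}, let $d$ be a
constructive $s$-supergale, and let $f$ be a weight.  In each case
below there is a rational $\alpha>0$ such that, for every $S\in\C$,
the inequality $d^*(S\uhr n)\ge\alpha f(n)d(S\uhr n)$ holds
\begin{enumerate}
\item for all $n$, if $\sum_nf(n)<\infty$;
\item on a set of density $1$, if $\sum_nf(n)/(n+1)<\infty$;
\item on a set of upper density $1$, if $f$ is nonincreasing and tends
to $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first case take $a\equiv1$.  For the second take
$a(n)=1/(n+1)$, and recall that a set on which this series converges
has density $0$.

For the third, compute nonempty intervals $I_k=[n_k,(k+2)n_k)$, each
to the right of the previous one, with $f(n_k)<2^{-k}$.  Let
$a(n)=1/|I_k|$ on $I_k$, and $a(n)=2^{-n}$ outside these intervals.
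Then $\sum_na(n)f(n)<\infty$.  Any set $E$ with $a(E)<1$ has
$|E\cap I_k|/|I_k|\to0$, so its complement has upper density $1$.
\end{proof}

The first case settles Hitchcock's domination question.

\begin{corollary}\label{co:optimal}
Whenever $0\le r<t$ are computable, some constructive $t$-gale is
multiplicatively optimal for the constructive $r$-supergales.
\end{corollary}

\begin{proof}
Take $s=r$ and $f(n)=2^{-(t-r)n}$ in Corollary \ref{co:rates}, and use
the $t$-gale $2^{(t-r)|w|}d^*(w)$.
\end{proof}

For a general $\nu$, the factor $\nu(w)^{t-r}$ need not be bounded by
a summable function of $|w|$.  Grouping strings by their measure
overcomes this and removes the balance hypothesis from Theorem
\ref{th:old}.

\begin{theorem}\label{th:nu}
Let $\nu$ be any computable probability measure, and let $0\le r<t$
with $t$ computable.  For each constructive $\nu$-$r$-supergale $d$
there is a constructive $\nu$-$t$-gale $d'\ge d$.  Consequently, gales
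may replace supergales in the definitions of constructive
$\nu$-dimension and constructive strong $\nu$-dimension.
\end{theorem}

\begin{proof}
A $\nu$-$r$-supergale remains a supergale when $r$ is increased, so we
may take $r$ positive and rational.  Then $m(w)=\nu(w)^rd(w)$ is a
constructive semimeasure.  The set $W=\{w\mid\nu(w)>0\}$ is computably
enumerable and closed under prefixes.  For $w\in W$, search for a
natural number $k(w)$ with
\begin{equation}\label{eq:band}
2^{-k(w)}<\nu(w)<2^{2-k(w)}.
\end{equation}
Replacing $k(w)$ by $\max_{v\prefix w}k(v)$ preserves \eqref{eq:band},
so assume that $k$ is nondecreasing under extension.  Let $P_j$ be the
set of $\prefix$-minimal $u\in W$ with $k(u)=j$.  These prefix sets
are uniformly computably enumerable.  Writing $\nu_u$ for $\nu$
conditioned on the sequences extending $u$, define
\[
\mu=4\sum_{j\in\N}2^{(2-j)(t-r)}\sum_{u\in P_j}m(u)\,\nu_u.
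\]
Since $m(P_j)\le m(\lambda)$, this is a constructive measure.  It
vanishes outside $W$.

Let $w\in W$ and $j=k(w)$, and let $u$ be the prefix of $w$ in $P_j$.
Then $m(u)\ge m(w)$, and $\nu_u(w)\ge1/4$ by \eqref{eq:band}.  Thus
\[
\mu(w)\ge2^{(2-j)(t-r)}m(w)\ge\nu(w)^td(w).
\]
Put $d'=\mu/\nu^t$ on $W$ and $d'=d$ elsewhere.  Then $d'\ge d$ and
$\nu^td'=\mu$.  Finally, $d'$ is constructive, because $d'(w)>q$ holds
exactly when either $d(w)>q$, or $w\in W$ and $\mu(w)>q\nu(w)^t$.  The
statement about dimensions follows by letting rational $t$ decrease to
the original $r$.
\end{proof}

\section{The Limits of Gales}
We return to the uniform measure.

\begin{definition}
A computable $g:\N\to(0,\infty)$ is {\em slow} if $g(n+1)/g(n)\to1$.
A {\em schedule} is a computable sequence $(I_k,\eps_k)_{k\in\N}$ of
nonempty finite intervals of $\N$, given by their endpoints, and
positive reals, such that $\max I_k<\min I_{k+1}$ and
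$\sum_k\eps_k=\infty$.
\end{definition}

\begin{theorem}\label{th:lower}
Let $0<s<1$ be computable and let $g$ be slow.  There is a sequence
$S$ with the following properties.
\begin{enumerate}
\item $\bd^{(s)}(S\uhr n)/g(n)\to\infty$.
\item For every constructive $s$-gale $d'$ and every schedule
$(I_k,\eps_k)$, there are infinitely many $k$ such that
$d'(S\uhr n)<\eps_k\,g(n)$ for all $n\in I_k$.
\end{enumerate}
\end{theorem}

Fix such $s$ and $g$, and put $h(n)=2^{-sn}g(n)$.  We build $S$ by
repeated use of the next lemma.

\begin{lemma}\label{le:extend}
Let $Z\in\C$ be computable, $\mu$ a constructive measure,
$(I_k,\eps_k)$ a schedule, and $c\in\N$.  There are a length $L\ge c$,
a computable $Y\in\C$ with $Y\uhr L=Z\uhr L$, and an index $k$ with
$\min I_k>L$, such that
\begin{align}
M(Y\uhr n)&\ge c\,h(n)&&\text{for all }n\ge L,\label{eq:rich}\\
\mu(Y\uhr n)&<\eps_k\,h(n)&&\text{for all }n\in I_k.\label{eq:poor}
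\end{align}
\end{lemma}

\begin{proof}
We enumerate trees whose width at length $n$ is at most of order
$1/h(n)$, so that $M$ is large on them.  At selected positions we
steer them away from $\mu$.

\medskip\noindent{\em Free and forced positions.}
Take computable rationals $H(n)$ within $2^{-n}$ of $-\log_2h(n)$.
Then $H(n+1)-H(n)\to s$.  Choose $\theta>0$ and $n^*$ so that these
increments lie in $[\theta,1-\theta]$ for $n\ge n^*$, and put
$\ell(n)=\lfloor H(\max\{n,n^*\})\rfloor$.  The function $\ell$ is
computable, its increments are $0$ or $1$, and $\ell(n)/n\to s$.  For
some integer $D\ge1$,
\begin{equation}\label{eq:ell}
h(n)/D\le2^{-\ell(n)}\le D\,h(n)\qquad\text{for all }n.
\end{equation}
Call position $p$ {\em free} if $\ell(p+1)=\ell(p)+1$, and
{\em forced} otherwise.  From $n^*$ on, the bounded quantity $\ell-H$
rises by at least $\theta$ at each free position and falls by at least
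$\theta$ at each forced one.  Runs of either kind therefore have
bounded length.  Fix $B$ such that any $B$ consecutive positions
include a free position immediately followed by a forced one.

Choose $\rho\in[B,2B)$ with $\sum_j\eps_{\rho+jB}=\infty$, and put
$J_j=I_{\rho+jB}$ and $\eta_j=\eps_{\rho+jB}$.  We have
$\min J_0\ge B$ and $\min J_{j+1}\ge\max J_j+B$.  Among the $B$
positions just below $\min J_j$, take the first pair $p_j,p_j+1$ with
$p_j$ free and $p_j+1$ forced.  Then $p_j\ge j$ and
\begin{equation}\label{eq:between}
J_j\subseteq[p_j+2,\ p_{j+1}].
\end{equation}

\medskip\noindent{\em The trees.}
Fix $i\in\N$, and put $L=p_i$ and $\kappa=2^{-\ell(L)}/(4D)$.  A
procedure given below defines bits $b_i,b_{i+1},\dots$ in order.  Let
$T_i$ consist of the strings $w$ that agree with $Z$ at all their
positions below $L$ and obey this rule at each forced position $p$
with $L\le p<|w|$:
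\begin{quote}
If $p=p_j+1$ for some $j$ and $w[p_j]=1$, then $b_j$ is defined and
$w[p]=b_j$.  In all other cases $w[p]=0$.
\end{quote}
The set $T_i$ is closed under prefixes.  Once $b_i,\dots,b_{j-1}$ are
defined, we can compute the set $U_j=T_i\cap\{0,1\}^{p_j}$, which has
$2^{\ell(p_j)-\ell(L)}$ elements.  For $b\in\{0,1\}$ let
$V_j^b=\{u1b\mid u\in U_j\}$.

Let $\mu_\tau$, $\tau\in\N$, be the rational approximations to $\mu$,
and put $\sigma_j(\tau)=\mu_\tau(\{0,1\}^{p_j+2})$.  Because $\mu$ is
a measure, $\sigma_j(\tau)$ increases to $\mu(\lambda)$ for each $j$.
The procedure runs rounds $j=i,i+1,\dots$, each with three steps.
\begin{enumerate}
\item If $j=i$, put $\tau_j=0$.  Otherwise find $\tau_j$ with
$\sigma_j(\tau_j)>\sigma_{j-1}(\tau'_{j-1})-2^{-j}$.
\item Choose $b_j$ with
$\mu_{\tau_j}(V_j^{b_j})\le\mu_{\tau_j}(V_j^{1-b_j})$, taking $0$ in a
tie.
\item Search for $\tau'_j\ge\tau_j$ with
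$\mu_{\tau'_j}(V_j^{b_j})>\kappa\eta_j$.
\end{enumerate}
Step 1 always ends, since $\sigma_{j-1}(\tau'_{j-1})\le\mu(\lambda)$.
This is where the argument would fail for a semimeasure.  The
dovetailed search in step 3 ends exactly when
$\mu(V_j^{b_j})>\kappa\eta_j$.  The sets $T_i$ are computably
enumerable uniformly in $i$.

\medskip\noindent{\em Some round never ends.}
Suppose that all rounds end.  The approximations increase at every
string, so for each $j\ge i$,
\begin{align*}
\kappa\eta_j
&<\mu_{\tau_j}(V_j^{b_j})+\sigma_j(\tau'_j)-\sigma_j(\tau_j)\\
&\le\mu(V_j^{1-b_j})+\sigma_{j+1}(\tau_{j+1})-\sigma_j(\tau_j)+2^{-j-1}.
\end{align*}
A string in $V_j^{1-b_j}$ lies outside $T_i$, while all its proper
prefixes lie inside.  The sets $V_j^{1-b_j}$ are disjoint, and their
union is therefore a prefix set.  Summing and telescoping gives
$\kappa\sum_{j\ge i}\eta_j\le2\mu(\lambda)+1$, a contradiction.

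\medskip\noindent{\em A path on which $\mu$ is small.}
Let $j$ be the round that never ends.  Then $b_j$ is defined and
$\mu(V_j^{b_j})\le\kappa\eta_j$.  Since $\ell(p_j+2)=\ell(p_j)+1$,
averaging yields $v\in V_j^{b_j}\subseteq T_i$ with
\[
2^{\ell(|v|)}\mu(v)\le2^{\ell(L)+1}\kappa\eta_j=\frac{\eta_j}{2D}.
\]
Extend $v$ to length $p_{j+1}$, appending $0$ at each forced position
and passing to a child of least $\mu$-value at each free position.
Neither move increases $2^{\ell(|w|)}\mu(w)$.  Then append $0^\infty$,
and call the result $Y_i$.  This sequence is eventually zero and hence
computable.  We do not need to find it effectively from $i$.

All prefixes of $Y_i$ are in $T_i$.  Indeed $Y_i[p_{j'}]=0$ for
$j'>j$, so the rule never asks for an undefined bit.  By
\eqref{eq:ell} and \eqref{eq:between},
\[
\mu(Y_i\uhr n)\le\frac{\eta_j}{2D}\,2^{-\ell(n)}<\eta_j\,h(n)
\qquad\text{for all }n\in J_j.
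\]
Thus \eqref{eq:poor} holds for $Y_i$ with $k=\rho+jB$, and
$\min I_k>L$.

\medskip\noindent{\em The choice of $i$.}
Put $m_i(w)=2^{\ell(p_i)-\ell(\max\{|w|,p_i\})}$ for $w\in T_i$, and
$m_i(w)=0$ otherwise.  The tree $T_i$ branches only at free positions
$p\ge p_i$, where this value is halved.  So the $m_i$ are uniformly
constructive semimeasures with $m_i(\lambda)=1$.  Hence
$M\ge\gamma\sum_i(i+1)^{-2}m_i$ for some $\gamma>0$, and
\eqref{eq:ell} gives
\[
M(Y_i\uhr n)\ge\frac{\gamma\,2^{\ell(p_i)}}{D(i+1)^2}\,h(n)
\qquad\text{for all }n\ge p_i.
\]
The coefficient tends to infinity with $i$, because $p_i\ge i$ and
$\ell(n)/n\to s>0$.  Take $i$ so large that both it and $p_i$ are at
least $c$, and let $Y=Y_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
There are countably many pairs of a constructive measure and a
schedule.  List them so that each occurs infinitely often.  The list
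need not be effective.  Start with $Z_0=0^\infty$ and $c_0=0$.  Apply
Lemma \ref{le:extend} to $Z_e$, $c_e$, and the $e$th pair.  This gives
a length $L_e$, a computable sequence $Z_{e+1}$, and an interval $K_e$
of the schedule.  Put $c_{e+1}=\max K_e$.

Then $c_e\le L_e<c_{e+1}$ and $K_e\subseteq[L_e,L_{e+1}]$.  The
sequences $Z_e$ converge to a sequence $S$ with
$S\uhr L_e=Z_e\uhr L_e$ for all $e$.  For $L_e\le n\le L_{e+1}$ we
have $S\uhr n=Z_{e+1}\uhr n$.  Since $c_e\to\infty$, multiplying
\eqref{eq:rich} by $2^{sn}$ proves the first property.  The second
follows from \eqref{eq:poor} with $\mu(w)=2^{-s|w|}d'(w)$.
\end{proof}

We can now prove a converse to Theorem \ref{th:main}.  It holds even
if the gale is allowed to depend on the sequence.

\begin{theorem}\label{th:dichotomy}
Let $s\ge0$ be computable, and let $a,f$ be weights such that $f$ is
nonincreasing or $a\equiv1$.  The following are equivalent.
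\begin{enumerate}
\item $\sum_na(n)f(n)<\infty$.
\item Some constructive $s$-gale $d'$ has
$a(E_f(d',\bd^{(s)},S))<1$ for all $S\in\C$.
\item For each $S\in\C$, some constructive $s$-gale $d'$ has
$a(E_f(d',\bd^{(s)},S))<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{th:main}, with $d'=d^*/\alpha$, shows that 1 implies 2.
Clearly 2 implies 3.  Suppose that 1 fails.  If
$d'(w)=2^{s|w|}\mu(w)$, then $E_f(d',\bd^{(s)},S)=E_f(\mu,M,S)$.
Statement 3 is therefore independent of $s$, and we may take $s=1/2$.
Let $S$ be given by Theorem \ref{th:lower} with $g\equiv1$.  Since
$\bd^{(s)}(S\uhr n)\ge1$ for all large $n$, we have the following.
\begin{quote}
$(*)$ If a schedule has $\eps_k\le\min_{n\in I_k}f(n)$ for all $k$,
then for each constructive $s$-gale $d'$ the set
$E_f(d',\bd^{(s)},S)$ contains infinitely many of the $I_k$.
\end{quote}
To refute 3 it is enough to find such a schedule with $a(I_k)\ge1$.

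If $a\equiv1$, use $I_k=\{k\}$ and $\eps_k=f(k)$.  Now suppose that
$f$ is nonincreasing.  Take a computable rational-valued $a'$ with
$a/2\le a'\le a$.  Its sum diverges, so we can partition $\N$ into
consecutive intervals $I_k$, ending each as soon as its $a'$-sum
reaches $1$.  Then $1\le a(I_k)\le4$.  Put $\eps_k=f(\max I_k)$.  We
have $\sum_{n\in I_{k+1}}a(n)f(n)\le4\eps_k$, so
$\sum_k\eps_k=\infty$.
\end{proof}

For nonincreasing $f$, all three conditions of Corollary
\ref{co:rates} are necessary.

\begin{corollary}\label{co:sharp}
Let $s\ge0$ be computable and let $f$ be a nonincreasing weight.
There is a constructive $s$-gale $d'$ such that, for every $S\in\C$,
the inequality $d'(S\uhr n)\ge f(n)\bd^{(s)}(S\uhr n)$ holds
\begin{enumerate}
\item for all $n$, if and only if $\sum_nf(n)<\infty$;
\item on a set of density $1$, if and only if
$\sum_nf(n)/(n+1)<\infty$;
\item on a set of upper density $1$, if and only if $f(n)\to0$.
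\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency is Corollary \ref{co:rates}, and necessity in 1 is Theorem
\ref{th:dichotomy}.  For 2 we may again take $s=1/2$.  Let
$I_k=[2^k,2^{k+1})$ and $\eps_k=f(2^{k+1})$.  If the series diverges,
this is a schedule, because
$\sum_{n\in I_{k+1}}f(n)/(n+1)\le\eps_k$.  On the sequence in $(*)$,
the inequality then fails on a set of upper density at least $1/2$.

For 3, let $\mu(w)=2^{-s|w|}d'(w)$ have approximations $\mu_\tau$.
Compute stages $\tau_n$ with
$\mu_{\tau_n}(\{0,1\}^{n+1})>\mu_n(\lambda)-2^{-n}$.  The errors
$\xi_n=\mu(\lambda)-\mu_{\tau_n}(\{0,1\}^{n+1})$ tend to $0$.  Define
a computable $Z$ by letting $Z\uhr(n+1)$ be the first child of
$Z\uhr n$ of least $\mu_{\tau_n}$-value.  Then
$\mu(Z\uhr(n+1))\le\mu(Z\uhr n)/2+\xi_n$, so $\mu(Z\uhr n)\to0$.  But
$M$ dominates a positive multiple of $\delta_Z$.  If $\inf f>0$, the
inequality therefore fails on $Z$ for all large $n$.
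\end{proof}

Finally, we determine how fast a supergale must grow for its strong
success to pass to a gale of the same exponent.

\begin{theorem}\label{th:strong}
Let $0<s<1$ be computable, let $g\ge1$ be slow, and put
\[
X_g=\{S\in\C\mid\bd^{(s)}(S\uhr n)/g(n)\to\infty\}.
\]
\begin{enumerate}
\item If $\sum_n1/g(n)<\infty$, then $X_g\subseteq\Sstr[d^*]$, where
$d^*$ is the $s$-gale of Theorem \ref{th:main}.
\item If $\sum_n1/g(n)=\infty$, then there is an $S\in X_g$ such that
$\liminf_nd'(S\uhr n)=0$ for every constructive $s$-gale $d'$.
\end{enumerate}
In particular, $\Sstr[\bd^{(s)}]$ contains a sequence that is in the
strong success set of no constructive $s$-gale.
\end{theorem}

\begin{proof}
For 1, use the first case of Corollary \ref{co:rates} with $f=1/g$.
For 2, take $S$ from Theorem \ref{th:lower}.  For each rational $q>0$,
the schedule $I_k=\{k\}$, $\eps_k=q/g(k)$ shows that $d'(S\uhr k)<q$
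infinitely often.  The last assertion is the case $g\equiv1$.
\end{proof}

\begin{remark}
The separation does not extend to $s=1$.  A universal Martin-L\"of
test yields a constructive martingale that tends to infinity on every
nonrandom sequence.
\end{remark}

Our arguments leave two questions unanswered.
\begin{enumerate}
\item Theorem \ref{th:main} applies to all weights, while its converse
assumes that $f$ is nonincreasing or $a\equiv1$.  What is the exact
criterion for arbitrary $a$ and $f$?
\item The sequence in Theorem \ref{th:lower} is obtained by
noneffective choices.  Can it be computable from the halting problem?
\end{enumerate}

\end{document}
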